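# A Lower Bound for the Least-Squares Phase I Algorithm Under Every Fixed Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares Phase I algorithm of Leichner, Dantzig and Davis solves $Ax=b$, $x\ge0$ by reducing the Euclidean length of the residual. Its path therefore changes when the equations are multiplied by a nonsingular matrix $M$. We show that no such preconditioner, chosen from $A$ alone, makes the algorithm polynomial.

For each odd $m\ge7$ and even $q\ge2$ we construct a matrix with $m$ rows and at most $30m^2q$ columns, together with $10m$ feasible right-hand sides. All data are rational and of polynomial length. For every $M$, more than half of these right-hand sides require at least $q^{m-6}$ iterations in exact arithmetic. This holds for both of the algorithm's column-selection rules, with or without its crash basis. If $M$ is diagonal, it holds for every right-hand side in the list. For fixed odd $m$ and $n$ columns, such preconditioning thus cannot lower the trivial bound of $n^{m-1}$ iterations below order $n^{m-6}$.

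## 1 Introduction

The Phase I algorithm of Leichner, Dantzig and Davis [13] improves its approximation to the right-hand side at every iteration. It terminates because no basis can recur, an argument that allows up to $n^{m-1}$ iterations on a problem with $m$ rows and $n$ columns. The way in which improvement is measured, however, is a matter of choice. The system $MAx=Mb$ has the same solutions as $Ax=b$, but the algorithm can behave quite differently on it. If $A$ is square and nonsingular, for example, then $M=A^{-1}$ gives at most $m$ iterations for every $b$, however slow the algorithm was before. It is natural to ask whether every matrix has a good preconditioner.

We show that the answer is no, even if $M$ may be arbitrarily ill-conditioned and arbitrarily expensive to find. We construct one matrix and a short list of feasible right-hand sides, most of which remain hard under any one $M$. For fixed odd $m\ge7$, the iteration count is of order at least $n^{m-6}$. The result covers all four variations tested in [13]. A list is unavoidable, since a preconditioner tailored to one feasible $b$ can make the crash basis solve the problem outright. Against row scalings, a single right-hand side suffices.

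Exponential examples are known for related algorithms when the norm is given in advance. De Loera, Haddock and Rademacher [6] found one for Wolfe's method with the minnorm rule. The closest work is that of Disser and Mosis [7], who make Wolfe's method simulate the simplex method and deduce an exponential example for the algorithm of Lawson and Hanson [12]. Their proof weights the constraint rows heavily against an objective row, and a row scaling can undo this weighting. We also simulate the simplex method, but our example is fixed before the norm is chosen.

Section 2 builds the example. It begins with a linear program on which the least-index simplex rule is slow, and compresses this program into a block of nearly parallel columns. If the preconditioner satisfies three inequalities, the least-squares algorithm is drawn onto the slow simplex path. Copies of the block are then placed along the moment curve, where no preconditioner can violate the inequalities for more than a few of them. The main result is Theorem 2.15. It is followed by variations, including non-Euclidean norms, and by a comparison with earlier work.

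Section 3 gives conclusions and open questions.

## 2 Constructing the Example

### 2.1 The Problem

We consider feasible systems

$$Ax=b,\qquad x\ge0, \tag{2-1}$$

with $A\in\Re^{m\times n}$ and columns $A_j$. A *preconditioner* is a nonsingular $M\in\Re^{m\times m}$. The algorithm is applied to $MAx=Mb$, $x\ge0$ in exact arithmetic, but we describe it in terms of the original vectors. Throughout, $\|\cdot\|$ is the Euclidean norm.

A *basis* $B$ is a set of independent columns of $A$, possibly fewer than $m$. The *approximation* $v$ is the point of its span that minimizes $\|M(b-v)\|$, and $v$ is required to be a nonnegative combination of the columns of $B$. We write

$$u=M(b-v),\qquad y=\frac{M^Tu}{\|M^Tu\|}\quad(u\neq0).$$

An *iteration* selects an incoming column and then drops columns, if necessary, to obtain the next basis. Among the columns with $y^TA_j>0$, the incoming column maximizes $y^TA_j/w(A_j)$, with ties broken arbitrarily. We treat three denominators:

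$$\text{(i) } w(a)=\|Mv\wedge Ma\|,\qquad \text{(ii) } w(a)=\|Ma\|,\qquad \text{(iii) } w(a)=1. \tag{2-2}$$

Here $\wedge$ is the exterior product, so that $\|x\wedge x'\|^2=\|x\|^2\|x'\|^2-(x^Tx')^2$.

Rule (i) is the two-variable rule (2-8) of [13], applied after the columns of $MA$ have been normalized as that report requires. Rule (ii) is its "no denominator" variation. Neither is affected by positive column scaling. Rule (iii) is the Lawson–Hanson rule on unnormalized columns.

The algorithm starts either *from scratch*, with at most one column, or from a *crash basis*. All we need to know about the crash basis of [13] is that it consists of columns $A_j$ for which $MA_j$ is a multiple of a coordinate vector.

**Fact 2.1** (see [12], [13])

(a) *If $v\ne b$, then $y^TA_j=0$ for each basic column, $B$ has at most $m-1$ columns, and*
$$y^Tb=y^T(b-v)=\|M^{-T}y\|\,\|u\|>0.$$

(b) *The next basis is contained in $B$ together with the incoming column, and its value of $\|u\|$ is strictly smaller.*

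(c) *On a feasible problem the algorithm ends with $v=b$.*

Part (a) follows from the normal equations. Nothing further about the dropping procedure will be used.

### 2.2 Preliminaries

Let $\sigma_1\ge\dots\ge\sigma_m>0$ be the singular values of $M$. We use the bilinearity of $\wedge$ and the standard inequality

$$\|Mx\wedge Mx'\|\le\sigma_1\sigma_2\|x\|\,\|x'\|. \tag{2-3}$$

For a polynomial $f$, let $|f|_1$ be the sum of the absolute values of its coefficients.

**Fact 2.2**
*Let $f$ have degree less than $k$. If $|f|\le\beta$ at $k$ points of $[0,X]$ that are at least $\ell$ apart, then $|f|_1\le k\beta\big((X+1)/\ell\big)^{k-1}$.*

**Proof:** Each of the $k$ Lagrange basis polynomials is a product of $k-1$ linear factors, and each factor has $|\cdot|_1\le(X+1)/\ell$. □

**Fact 2.3**
*Let $\phi,\psi$ be polynomials of degree less than $m$ whose coefficient vectors are orthonormal. Put $\eta=(2m)^{-m}$ and $\beta_0=(\eta/(2m^3))^m$. Then $|\phi\psi'-\phi'\psi|_1\ge\beta_0$.*

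**Proof:** By Fact 2.2 with $\ell=1/m$, we have $|\phi|\ge2\eta$ somewhere in $[0,1]$. On $[0,1]$ we also have $|\phi|\le m$ and $|\phi'|\le m^2$. Hence $|\phi|\ge\eta$ on a subinterval $J$ of length $\eta/m^2$.

Let $\beta=|\phi\psi'-\phi'\psi|_1$. Then $|(\psi/\phi)'|\le\beta/\eta^2$ on $J$, so there is a constant $a$ with $|\psi-a\phi|\le\beta/(m\eta)$ on $J$. Orthonormality gives $|\psi-a\phi|_1\ge1$. Fact 2.2 with $\ell=\eta/m^3$ now yields $1\le(\beta/\eta)(2m^3/\eta)^{m-1}$, which implies the claim. □

### 2.3 A Slow Linear Program

Fix $m\ge7$ and an even $q\ge2$. Put

$$d=m-4,\qquad \Lambda=8(q+2),\qquad \lambda_i=\Lambda^{d-i},\qquad H=4d\Lambda^d.$$

Let $f_0,\dots,f_d$ be the coordinate vectors of $\Re^{d+1}$, and let $f_{d+1}=0$. We define the linear program

$$\min\ c^Tx,\qquad Lx=h,\quad x\ge0,\qquad\text{where } h=Hf_0+f_1+\dots+f_d. \tag{2-4}$$

It has a *slack* column $f_0$ of cost zero. For each *level* $i=1,\dots,d$, each sign $\tau=\pm1$ and each $k=0,\dots,q$, it also has a column labelled $(i,\tau,k)$, namely

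$$\omega_kf_0+\tau f_i+2\chi_kf_{i+1},\qquad\text{with cost }\lambda_i(q+1-k).$$

Here $\chi_k$ is $0$ for even $k$ and $1$ for odd $k$, while $\omega_0=1$ and $\omega_k=4$ for $k\ge1$.

The slack and the columns with $k=0$ are called *outer*, and the others *inner*. We number the columns $L_1,\dots,L_p$, where $p=2d(q+1)+1$. The outer columns come first. The inner columns follow by decreasing level, and within a level by increasing $k$.

A simplex basis of (2-4) is denoted by its index set $I$. Its *prices* $\pi$ satisfy $\pi^TL_j=c_j$ for $j\in I$, and we set $\pi_{d+1}=0$. The *gain* of column $j$ is $\gamma_j=\pi^TL_j-c_j$. The column is *improving* if $\gamma_j>0$, and the *least-index rule* pivots on the first improving column.

**Fact 2.4**
*Every feasible solution of (2-4) has at least $d+1$ positive components.*

**Proof:** Take any nonnegative solution of rows $1,\dots,d$. Let $r_i$ be the number of positive variables at level $i$. Let $z_i$ be the sum of the level-$i$ variables with odd $k$, and let $z_0=0$. Row $i$ reads

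$$\sum_{\tau,k}\tau\,x_{(i,\tau,k)}=1-2z_{i-1}.$$

We show by induction that $r_1+\dots+r_i\ge i$, with strict inequality if $z_i\notin\{0,1\}$. This is trivial for $i=0$.

*Case 1:* $z_{i-1}\in\{0,1\}$. The right-hand side is $\pm1$, so $r_i\ge1$. If $r_i=1$, the one positive variable equals $1$, and $z_i\in\{0,1\}$.

*Case 2:* $z_{i-1}\notin\{0,1\}$. We already have $r_1+\dots+r_{i-1}\ge i$, and $z_i\ne0$ forces $r_i\ge1$.

Thus at least $d$ non-slack variables are positive. Suppose a feasible solution had exactly $d$ positive components. Its slack would be zero. Its columns would be independent in rows $1,\dots,d$, since otherwise those rows would have a nonnegative solution of smaller support. Cramer's rule and Hadamard's inequality then bound each variable by $\sqrt d\,5^{(d-1)/2}\le3^d$. Row $0$ gives $H\le4d3^d$, which is false. □

In particular, a feasible solution with exactly $d+1$ positive components is basic. If $I$ is a feasible basis and $s\notin I$, the feasible solutions supported on $I\cup\{s\}$ form a segment. Hence $I\cup\{s\}$ contains exactly one other feasible basis, the result of pivoting on $s$.

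For $(k_1,\dots,k_d)\in\{0,\dots,q\}^d$, the *counter basis* $[k_1,\dots,k_d]$ consists of the slack and the columns $(i,\tau_i,k_i)$, where $\tau_1=1$ and $\tau_{i+1}=(-1)^{k_i}$. It is feasible, with every non-slack basic variable equal to $1$. Conversely, every feasible basis with exactly one column at each level is a counter basis.

**Theorem 2.5**
*The basis $I^*=[q,\dots,q]$ is optimal, and all its nonbasic gains are negative. From a counter basis with $k_i=0$, the least-index rule takes at least $q^{d-i+1}$ pivots to reach $I^*$.*

**Proof:** We begin with a calculation at one level. Suppose that $\pi_0=0$, that $|\pi_{i+1}|\le\lambda_i/8$, and that $(i,\tau,k)$ is basic. Then $\tau\pi_i=\lambda_i(q+1-k)-2\chi_k\pi_{i+1}$, so

$$\begin{aligned}
|\pi_i|&\le(q+2)\lambda_i=\lambda_{i-1}/8,\\
\gamma_{(i,\tau,k')}&=\lambda_i(k'-k)+2(\chi_{k'}-\chi_k)\pi_{i+1},\\
\gamma_{(i,-\tau,k')}&\le-2\lambda_i+4|\pi_{i+1}|<0.
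\end{aligned} \tag{2-5}$$

The middle expression has the sign of $k'-k$.

At a counter basis, (2-5) applies to $i=d,d-1,\dots,1$ in turn. The improving columns are therefore the $(i,\tau_i,k')$ with $k'>k_i$, and all other nonbasic gains are negative. This proves the statement about $I^*$.

At any other counter basis, let $i$ be the largest level with $k_i<q$. The rule selects $(i,\tau_i,k_i+1)$.

*Case 1:* $i=d$. The pivot increases $k_d$ by one.

*Case 2:* $i<d$. Give each of $(i,\tau_i,k_i)$ and $(i,\tau_i,k_i+1)$ the value $1/2$, remove the column at level $i+1$, and adjust the slack. Since $k_{i+1}=q$ is even, this solution is feasible. It is therefore the result of the pivot.

At the new basis, put $\tau'=(-1)^{k_i+1}$. The two price equations at level $i$ give

$$\pi_{i+1}=\tau'\lambda_i/2,\qquad|\pi_i|\le(q+1)\lambda_i.$$

Thus no outer column at level $i$ is improving. Calculation (2-5) still applies at all levels other than $i$ and $i+1$, so no outer column is improving there either. At level $i+1$, the only improving outer column is $(i+1,\tau',0)$. The rule selects it and arrives at

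$$[k_1,\dots,k_{i-1},\,k_i+1,\,0,\,q,\dots,q].$$

Let $n_i$ be the number of pivots needed to pass from $[k_1,\dots,k_{i-1},0,q,\dots,q]$ to $[k_1,\dots,k_{i-1},q,\dots,q]$. The two cases give $n_d=q$ and $n_i=q(2+n_{i+1})$, so $n_i\ge q^{d-i+1}$.

Finally, successive counter bases increase lexicographically. From any counter basis with $k_i=0$, the rule therefore first brings $k_{i+1},\dots,k_d$ to $q$, without changing $k_1,\dots,k_i$. At least $n_i$ pivots then remain. □

**Theorem 2.6**
*A feasible basis at which no outer column is improving is a counter basis.*

**Proof:** The hypothesis says that $\pi_0\le0$ and $|\pi_i|\le(q+1)\lambda_i+|\pi_0|$ for $1\le i\le d$. Since the costs are nonnegative,

$$0\le\pi^Th\le-(H-d)|\pi_0|+(q+1)\sum_{i=1}^d\lambda_i\le-8\Lambda^d|\pi_0|+\Lambda^d/4.$$

Hence $|\pi_0|\le1/32$, and $|\pi_{i+1}|\le\lambda_i/8$ for every level $i$. If $(i,\tau,k)$ is basic, then

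$$|\pi_i-\tau\lambda_i(q+1-k)|\le4|\pi_0|+2|\pi_{i+1}|<\lambda_i/2.$$

The numbers $\tau(q+1-k)$ are distinct integers, so at most one column at each level is basic. There are $d+1$ basic columns, so the basis consists of the slack and one column from each level. □

### 2.4 The Block

Let $\Delta=\Lambda^{d(d+2)}$. By Hadamard's inequality, $\Delta$ bounds every minor of $L$ with the row $c^T$ appended. By Cramer's rule, all prices are at most $\Delta$ in absolute value, and all positive gains lie between $1/\Delta$ and $\Delta$. Put

$$\delta=\frac1{4H\Delta^2},\qquad\mu=\delta^{p+1},\qquad L_0=0,\qquad c_0=0.$$

**Fact 2.7**
*If $s$ is the first improving column at a basis of (2-4), then $\delta^j\gamma_j\le\frac14\delta^s\gamma_s$ for all $j\ne s$.*

**Proof:** For $j<s$ the left side is nonpositive. For $j>s$ it is at most $\delta^{s+1}\Delta\le\delta^s/(4\Delta)$. □

Let $x^*$ be the optimal solution of (2-4), and $z^*$ its cost. For small $\varepsilon>0$, define the following vectors in $\Re^m$. In each, the third entry stands for $d+1$ coordinates, which we call the *middle* coordinates.

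$$g=\begin{pmatrix}m\\1\\0\\0\end{pmatrix},\qquad
C_j=\begin{pmatrix}1\\ \varepsilon j\\ \varepsilon^2\delta^jL_j\\ \varepsilon^3\delta^jc_j\end{pmatrix}\quad(0\le j\le p),\qquad
\bar b=\begin{pmatrix}m+1\\1\\ \varepsilon^2\mu h\\ \varepsilon^3\mu z^*\end{pmatrix}. \tag{2-6}$$

The columns $g,C_0,\dots,C_p$ form the *block*. Note that $C_0=e_1$. We call $C_j$ inner when $L_j$ is inner.

Fix $K\ge1$. In this subsection and the next, the right-hand side is $\bar b$, and $A$ consists of the block together with any number of *foreign* columns. A foreign column has norm at most $K$ and last coordinate at least $1/2$.

We write $O(x)$ for a number or vector of norm at most $\Gamma x$, where $\Gamma$ depends only on $m$, $q$ and $K$. In particular, $\Gamma$ does not depend on $M$, on $\varepsilon$, or on the iteration. Every $\Gamma$ below has logarithm bounded by a polynomial in $m$, $q$ and $\log K$. We need only that $\varepsilon\Gamma$ be small for a fixed number of such constants. We may thus fix $\varepsilon$ to be a power of $1/2$ whose exponent is polynomial in the same quantities.

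**Fact 2.8**
*For each inner $C_s$ there are $\alpha_0,\dots,\alpha_p>0$, with sum $1$ and with $1/\alpha_j=O(1)$, such that*
$$\sum_j\alpha_jC_j-C_s=\big(0,\ O(\varepsilon),\ 0,\ O(\varepsilon^3)\big).$$

**Proof:** The outer columns of $L$ generate the cone $\{a:a_0\ge\sum_{i\ge1}|a_i|\}$, which has $L_s$ in its interior. So $L_s$ is a strictly positive combination of the outer columns, and by row $0$ the coefficients sum to $4$.

All outer indices are less than $s$. Hence $\delta^sL_s$ is a strictly positive combination of the outer points $\delta^jL_j$, with total weight at most $4\delta<1$. Placing the remaining weight on $L_0=0$, we see that $\delta^sL_s$ is interior to the convex hull of the points $\delta^jL_j$, $0\le j\le p$. It is therefore a strictly positive convex combination of all of them. Maximizing the smallest weight is a linear program with data of polynomial length, which gives the bound on $1/\alpha_j$. □

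For a feasible basis $I$ of (2-4), with prices $\pi$ and cost $z_I$, define

$$B(I)=\{g,C_0\}\cup\{C_j:j\in I\},\qquad y_I=(0,\,0,\,\varepsilon\pi,\,-1).$$

The set $B(I)$ consists of $m-1$ independent columns, all orthogonal to $y_I$. Moreover,

$$y_I^TC_j=\varepsilon^3\delta^j\gamma_j\ \ (j\ge1),\qquad y_I^T\bar b=\varepsilon^3\mu(z_I-z^*),\qquad y_I^Ta\le-\tfrac12+O(\varepsilon)<0\ \ (a\text{ foreign}). \tag{2-7}$$

**Fact 2.9**
*The system $Ax=\bar b$, $x\ge0$ has exactly one solution. Its support is $B(I^*)$. All its weights are at most $2$, and those of $g$ and $C_0$ are at least $1/2$.*

**Proof:** For $j\ge1$, give $C_j$ the weight $\mu\delta^{-j}x_j^*$. This matches $\bar b$ in all but the first two coordinates. By row $0$ of (2-4), these weights have sum $S\le\delta H\le1/4$. The first two coordinates are matched by weights $1+O(\varepsilon)$ on $g$ and $1-S+O(\varepsilon)$ on $C_0$.

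By (2-7) and Theorem 2.5, $y_{I^*}$ is orthogonal to $\bar b$ and has negative product with every column outside $B(I^*)$. Every solution is thus supported on the independent set $B(I^*)$. □

**Fact 2.10**
*Suppose that a basis $B$ has no foreign column, that $v\ne\bar b$, and that $\bar b-v=O(\varepsilon^3)$. Then $B=B(I)$ for a feasible basis $I$ of (2-4).*

**Proof:** Write $v=x_gg+\sum_jx_jC_j$. The middle coordinates give

$$\sum_{j\ge1}\delta^jx_jL_j=\mu h+O(\varepsilon). \tag{2-8}$$

So $h$ is within $O(\varepsilon)$ of the cone generated by the $L_j$ with $x_j>0$. The squared distance from $h$ to this cone is its squared distance to the span of some independent columns of $L$. That is a ratio of integer Gram determinants, with denominator at most $21^{d+1}$. For small $\varepsilon$ the distance must therefore be zero, and the indices with $x_j>0$ include a feasible basis $I$.

Row $0$ of (2-8) gives $\sum_{j\ge1}x_j\le\delta H+O(\varepsilon)\le1/2$. The first two coordinates of $v$ then give $x_g=1+O(\varepsilon)>0$ and $x_0\ge1/2-O(\varepsilon)>0$. Thus $B\supseteq B(I)$. Equality follows because $B$ has at most $m-1$ columns. □

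### 2.5 Column Selection Under a Regular Preconditioner

We call $M$ *$K$-regular* if

$$\|Me_1\|\ge\frac{\sigma_1}K,\qquad\|Me_1\wedge Me_2\|\ge\frac{\sigma_1\sigma_2}K,\qquad\|M^{-T}e_m\|\ge\frac1{K\sigma_m}. \tag{2-9}$$

These inequalities place no restriction on the singular values themselves. Throughout this subsection, $M$ is $K$-regular and any of the rules (2-2) may be in use.

We first show that the denominators cannot distinguish among the $C_j$.

**Theorem 2.11**
*Suppose that $v\ne\bar b$ and that at least two of the $C_j$ are basic. Then for some $W>0$,*
$$w(C_j)=(1+O(\varepsilon))\,W\quad(0\le j\le p),\qquad w(g)=O(W).$$

**Proof:** For rule (iii) there is nothing to prove. Since $C_j=e_1+O(\varepsilon)$, the first inequality of (2-9) gives

$$\|MC_j\|=(1+O(\varepsilon))\|Me_1\|\ge\frac{\sigma_1}{2K},\qquad\|Mg\|=O(\|Me_1\|).$$

This settles rule (ii).

For rule (i), let $C_i$ and $C_{i'}$ be distinct basic columns. Subtracting the equations $y^TC_i=0$ and $y^TC_{i'}=0$ gives $y_2=O(\varepsilon)$, and then $y_1=O(\varepsilon^2)$. Consequently

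$$\frac{\|u\|^2}{\|M^Tu\|}=y^T\bar b=O(\varepsilon).$$

The residual $u$ is orthogonal to $MC_i$, so $u^TMx$ involves only the component of $Mx$ orthogonal to $MC_i$. For a unit vector $x$, (2-3) therefore gives

$$|u^TMx|\le\|u\|\,\frac{\|Mx\wedge MC_i\|}{\|MC_i\|}\le2K\sigma_2\|u\|.$$

Hence $\|M^Tu\|\le2K\sigma_2\|u\|$, and so $\|u\|=O(\varepsilon\sigma_2)$.

Now $Mv=M\bar b-u$ and $\bar b=(m+1)e_1+e_2+O(\varepsilon)$. By bilinearity and (2-3),

$$\begin{aligned}
Mv\wedge MC_j&=-Me_1\wedge Me_2+O(\varepsilon\sigma_1\sigma_2),\\
Mv\wedge Mg&=Me_1\wedge Me_2+O(\varepsilon\sigma_1\sigma_2).
\end{aligned}$$

The second inequality of (2-9) completes the proof, with $W=\|Me_1\wedge Me_2\|$. □

The early iterations depend on $M$ and on the foreign columns, and we do not try to follow them. The next theorem shows that the selection of an inner column reveals where the algorithm is.

**Theorem 2.12**
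*Suppose that at least two of the $C_j$ are basic and that the incoming column is an inner column $C_s$. Then no foreign column is basic, and*
$$\|u\|=O(\varepsilon^3\sigma_m). \tag{2-10}$$

**Proof:** Let $\rho=y^TC_s>0$ and $\bar\rho=\max_jy^TC_j$. Because $C_s$ was selected, Theorem 2.11 gives

$$\bar\rho=(1+O(\varepsilon))\rho,\qquad y^Tg\le O(\rho).$$

Expand the inequality $y^T\bar b>0$ using the weights of Fact 2.9. Every term is bounded above by $O(\rho)$, and $g$ and $C_0$ have weights at least $1/2$. So $y^Tg$ and $y^TC_0$ are also bounded below by $-O(\rho)$. Since $C_0=e_1$ and $g=me_1+e_2$, we obtain

$$y_1=O(\rho),\qquad y_2=O(\rho).$$

Fact 2.8 now gives $\sum_j\alpha_jy^TC_j=\rho+O(\varepsilon\rho+\varepsilon^3)$, and hence

$$\sum_j\alpha_j(\bar\rho-y^TC_j)=O(\varepsilon\rho+\varepsilon^3).$$

All terms on the left are nonnegative. Therefore

$$\bar\rho-y^TC_j=O(\varepsilon\rho+\varepsilon^3)\quad\text{for every }j. \tag{2-11}$$

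Taking $C_j$ basic in (2-11) gives $\rho\le\bar\rho=O(\varepsilon\rho+\varepsilon^3)$, so $\rho=O(\varepsilon^3)$. It follows that $y_1$, $y_2$, $y^Tg$ and every $y^TC_j$ are $O(\varepsilon^3)$. By Fact 2.9, so is $y^T\bar b$.

Let $\hat y$ be the middle part of $y$. By (2-6), $\hat y^TL_j=O(\varepsilon)$ for all $j$. The $L_j$ include $f_0$ and each $f_0+f_i$, so $\hat y=O(\varepsilon)$. Since $y$ is a unit vector,

$$y=\pm e_m+O(\varepsilon).$$

Thus $y$ is orthogonal to no foreign column, and none is basic. The third inequality of (2-9) gives

$$\|M^{-T}y\|\ge\frac1{K\sigma_m}-\frac{O(\varepsilon)}{\sigma_m}\ge\frac1{2K\sigma_m}.$$

By Fact 2.1(a), $\|u\|=y^T\bar b/\|M^{-T}y\|=O(\varepsilon^3\sigma_m)$. □

**Theorem 2.13**
*If the starting basis contains at most two inner columns of the block, the algorithm takes at least $q^{m-6}$ iterations.*

**Proof:** By Fact 2.9, the final basis contains $B(I^*)$, which has $d\ge3$ inner columns. Each iteration adds at most one column. So some iteration begins with exactly two inner columns in the basis and selects a third.

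Theorem 2.12 applies to this iteration. Since $\|u\|$ decreases, (2-10) holds from then on with the same constant, and so does

$$\|\bar b-v\|\le\|u\|/\sigma_m=O(\varepsilon^3).$$

By Fact 2.10, the basis at the start of this iteration is $B(I_0)$ for some feasible basis $I_0$ of (2-4).

We claim that from here on each iteration performs one least-index pivot. Suppose the basis is $B(I)$ with $I\ne I^*$. Then $y_I^T\bar b>0$, so $v\ne\bar b$. Both $y$ and $y_I$ are orthogonal to the $m-1$ basic columns and have positive product with $\bar b$. Hence $y$ is a positive multiple of $y_I$.

By (2-7), the candidates to enter are exactly the $C_j$ with $\gamma_j>0$, and their numerators are proportional to $\delta^j\gamma_j$. By Theorem 2.11, their denominators differ by less than a factor of $2$. Fact 2.7 shows that the first improving index $s$ is selected.

The next basis is contained in $B(I)\cup\{C_s\}$, so it has no foreign column. If it is not final, it equals some $B(I')$ by Fact 2.10. If it is final, it contains $B(I')$ with $I'=I^*$. In both cases $I'\subset I\cup\{s\}$, and strict improvement gives $I'\ne I$. Thus $I'$ results from pivoting on $s$, and the claim follows.

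At $I_0$ the first improving column is inner, so no outer column is improving. By Theorem 2.6, $I_0$ is a counter basis. It has only two inner columns, so one of $k_1,k_2,k_3$ is zero. By Theorem 2.5, at least $q^{d-2}=q^{m-6}$ iterations remain. □

### 2.6 Shifts Along the Moment Curve

A given preconditioner need not be regular. We now exhibit coordinate systems in most of which it is.

Let $F_t$ be the $m\times m$ lower triangular matrix with entries $\binom{a}{a'}t^{a-a'}$ for $0\le a'\le a\le m-1$. It maps $(1,x,\dots,x^{m-1})$ to $(1,x+t,\dots,(x+t)^{m-1})$, so $F_tF_{t'}=F_{t+t'}$. Its first column is $(1,t,\dots,t^{m-1})$, and its second column is the derivative of the first.

Fix an integer $N\ge1$, and put

$$R=m(N+1)^m,\qquad\beta_1=\frac{\beta_0}{2m(N+1)^{2m}},\qquad K=\frac{R^2}{\beta_1}. \tag{2-12}$$

Then $\|F_t\|\le R$ for $|t|\le N$, and $\log K$ is bounded by a polynomial in $m$ and $\log N$.

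**Theorem 2.14**
*For every nonsingular $M$, fewer than $4m$ of the matrices $MF_1,\dots,MF_N$ fail to be $K$-regular. If $M$ is diagonal, none fails.*

**Proof:** Let $\phi,\psi,\zeta$ be orthonormal right singular vectors of $M$ for $\sigma_1,\sigma_2,\sigma_m$, with components numbered from $0$. Define

$$\phi(t)=\sum_a\phi_at^a,\qquad\psi(t)=\sum_a\psi_at^a,\qquad Z(t)=\sum_a\zeta_a\binom{m-1}a(-t)^{m-1-a}.$$

Projection onto the corresponding left singular vectors gives

$$\begin{aligned}
\|MF_te_1\|&\ge\sigma_1|\phi(t)|,\\
\|MF_te_1\wedge MF_te_2\|&\ge\sigma_1\sigma_2\,|(\phi\psi'-\phi'\psi)(t)|,\\
\|(MF_t)^{-T}e_m\|&\ge|Z(t)|/\sigma_m.
\end{aligned}$$

Each singular value of $MF_t$ is within a factor $R$ of the corresponding singular value of $M$. Hence $MF_t$ is $K$-regular whenever all three polynomials on the right exceed $\beta_1$ in absolute value at $t$.

Their degrees are less than $m$, $2m$ and $m$. The first and third have $|\cdot|_1\ge1$, and the second has $|\cdot|_1\ge\beta_0$ by Fact 2.3. By Fact 2.2 with $\ell=1$, they have absolute value at most $\beta_1$ at fewer than $m$, $2m$ and $m$ of the integers $1,\dots,N$, respectively.

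If $M$ is diagonal, take $\phi,\psi,\zeta$ to be coordinate vectors. The three polynomials are then nonzero monomials with integer coefficients, so each has absolute value at least $1$ for $t\ge1$. □

### 2.7 The Lower Bound

Let $m$ be odd. Let $C$ be the matrix of the block (2-6), with $\varepsilon$ chosen for the value of $K$ in (2-12). The example is

$$A=\big(F_1C\ \ F_2C\ \ \cdots\ \ F_NC\big),\qquad b_t=F_t\bar b\quad(t=1,\dots,N). \tag{2-13}$$

**Theorem 2.15**
*Let $m\ge7$ be odd, let $q\ge2$ be even, and let $N\ge1$. The matrix $A$ of (2-13) has $m$ rows and $n\le3mqN$ columns. All data are rational, of length polynomial in $n$, and each system $Ax=b_t$, $x\ge0$ is feasible.*

(a) *For every nonsingular $M$, there is a set of fewer than $5m$ exceptional indices such that, for every other $t$, the algorithm takes at least $q^{m-6}$ iterations on $MAx=Mb_t$, $x\ge0$. This holds under each of the rules (2-2), both from scratch and from the crash basis.*

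(b) *If $M$ is diagonal, there are no exceptional indices.*

**Proof:** The block has $2(m-4)(q+1)+3\le3mq$ columns. The bound on the length of the data follows from the choices of $\delta$ and $\varepsilon$.

Fix $t$. The problem $(A,b_t)$ with preconditioner $M$ gives the same preconditioned system as $(F_{-t}A,\bar b)$ with preconditioner $MF_t$. The matrix $F_{-t}A$ consists of $C$ and matrices $F_zC$ for integers $z$ with $1\le|z|<N$.

The columns of $F_zC$ have norm at most $2mR\le K$. Since $m-1$ is even, their last coordinates are

$$z^{m-1}+O(\varepsilon)\ge\tfrac12\quad\text{for }F_zC_j,\qquad mz^{m-1}+(m-1)z^{m-2}\ge1\quad\text{for }F_zg.$$

They are therefore foreign columns. Fact 2.9 gives feasibility. Theorem 2.13 gives the iteration bound, provided that $MF_t$ is $K$-regular and that the starting basis has at most two inner columns from copy $t$.

By Theorem 2.14, the first condition fails for fewer than $4m$ indices, and for none if $M$ is diagonal. The second always holds for a start from scratch.

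It remains to consider the crash basis. The column $F_tC_j$ begins with the entries $1$ and $t+\varepsilon j$, and $\varepsilon p<1$. So no two of these columns are parallel, and $M$ maps at most $m$ of them onto coordinate axes. At most $m/3$ copies can contain three such columns, and we declare those copies exceptional as well. A diagonal $M$ maps none of these columns onto an axis, since each has at least two nonzero entries. □

Taking $N=10m$ gives the statement in the abstract. With $q=2$, this is a matrix with at most $60m^2$ columns on which every preconditioner leaves most of the right-hand sides needing at least $2^{m-6}$ iterations.

**Corollary 2.16**
*For odd $m\ge7$, there is a single feasible system with $m$ rows and at most $6m$ columns on which all four variations of [13] take at least $2^{m-6}$ iterations after any positive scaling of the rows and columns. The scaling may depend on the right-hand side.*

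**Proof:** Take $N=1$ and $q=2$ in Theorem 2.15(b). These variations normalize their columns, so column scaling has no effect. □

**Corollary 2.17**
*Let $m\ge7$ be odd and let $n\ge30m^2$. Fix one of the rules (2-2) and one of the two starts. As $A$ ranges over matrices with $m$ rows and at most $n$ columns,*

$$\Big(\frac n{30m^2}\Big)^{m-6}\ \le\ \max_A\ \min_M\ \max_{b\text{ feasible}}\ (\text{number of iterations})\ \le\ n^{m-1}.$$

**Proof:** For the lower bound, take $N=5m$ and $q=2\lfloor n/(30m^2)\rfloor$. For the upper bound, Fact 2.1 shows that the iterations begin at distinct sets of at most $m-1$ columns, and there are at most $n^{m-1}$ such sets. □

### 2.8 Variations

**Other Norms**

One might measure the residual by an arbitrary norm $\nu$, with dual norm $\nu^*$. Define a *$\nu$-run* to be a sequence of independent sets of columns, each with a nonnegative combination $v$, that starts with at most one column and ends with $v=b$. At each step before the end we require the following.

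1. There is a unit vector $y$, orthogonal to the current columns, with $y^T(b-v)=\nu^*(y)\,\nu(b-v)$. This is the usual certificate that $v$ is a nearest point of their span.
2. The incoming column maximizes $y^TA_j/\nu(A_j)$.
3. The next set is contained in the current set together with the incoming column, and $\nu(b-v)$ does not increase.

**Theorem 2.18**
*Let $A$ and $b_t$ be as in Theorem 2.15. For every norm $\nu$ there is a set of fewer than $4m$ indices such that, for every other $t$, every $\nu$-run on $(A,b_t)$ has at least $q^{m-6}$ steps.*

**Proof:** By John's theorem [10], there is an $M$ with $\|Mx\|\le\nu(x)\le\sqrt m\,\|Mx\|$ for all $x$. Take $t$ with $MF_t$ $K$-regular, and pass to the coordinates of copy $t$, again writing $M$ and $\nu$ for the transformed matrix and norm. Requirement 1 shows that $y^T\bar b>0$ and that there are at most $m-1$ current columns. The norm enters Section 2.5 in three other places.

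First, Theorem 2.11 holds for $w=\nu$, because $\nu(e_1)\ge\sigma_1/K$, $\nu(C_j-e_1)=O(\varepsilon\sigma_1)$ and $\nu(g)=O(\sigma_1)$.

Second, $\nu^*(y)\ge\|M^{-T}y\|/\sqrt m$. The last step of Theorem 2.12 therefore gives $\nu(\bar b-v)=O(\varepsilon^3\sigma_m)$. This bound persists, and it implies $\bar b-v=O(\varepsilon^3)$.

Third, strict improvement was used in Theorem 2.13 to exclude $I'=I$. Allowing such repetitions can only lengthen the run. □

**Random Preconditioners**

Suppose $M$ is drawn from a distribution that does not depend on the right-hand side. Averaging Theorem 2.15(a) over $t$ gives one fixed $b_t$ that needs at least $q^{m-6}$ iterations with probability at least $1-5m/N$. Similarly, if $N\ge5mk$, then any $k$ preconditioners have a hard right-hand side in common.

**Even Dimensions**

For even $m\ge8$, append a zero row to the example with $m-1$ rows. The first $m-1$ columns of $M$ factor as $QM'$, where $Q$ has orthonormal columns, and the iterations are those for $M'$. At most $m$ inner columns are mapped onto axes, as before. Theorem 2.15 thus holds with $q^{m-7}$ in place of $q^{m-6}$.

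### 2.9 Discussion

The exceptions in Theorem 2.15(a) cannot all be removed. Given a feasible $b$, write it as a positive combination of independent columns, and let $M$ map these columns to coordinate vectors. The crash basis then solves the problem with no iterations. The theorem shows that, on our example, a preconditioner built in this way or any other helps with fewer than $5m$ members of the list, however large $N$ is.

Fujishige, Kitahara and Végh [8] bound the Lawson–Hanson iteration count by a polynomial in the dimensions, $\|A\|$, and the circuit imbalance of $(A\ \ I)$. The last two quantities change with $M$. Peña, Roshchina and Soheili [14] study column normalization and row orthogonalization as preconditioners for linear inequalities. By Theorem 2.15, no sequence of such operations, determined by $A$ alone, makes the algorithm of [13] polynomial. Our result does not apply to methods that rescale repeatedly in response to their iterates, such as the polynomial algorithms of Betke [3] and of Dadush, Végh and Zambelli [5].

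The Lawson–Hanson example of Disser and Mosis [7] has $k+3$ rows and $2k+2$ columns, and takes $2^k+k+1$ insertions. It is more economical in columns than ours, but it is proved hard for one norm only. The device of placing the costs of a linear program in a very small coordinate, which we use in (2-6), appears in their work.

For the steepest-edge simplex method, Black [4] constructs a hard program for each norm, and one program that is hard for all norms giving the coordinate vectors unit length. There the norm affects only the choice of edge from a given starting vertex. Here it also determines the approximations and the dropped columns, and no normalization is imposed on it.

The program (2-4) is in the tradition of Klee and Minty [11], Avis and Chvátal [2], and Amenta and Ziegler [1]. Scaling columns geometrically so that a greedy rule follows a fixed order, as in Fact 2.7, is a standard device from that literature. Theorem 2.14 is a quantitative real version of the Wronskian argument used for subspace designs by Guruswami and Kopparty [9]. The main new step is Theorem 2.12, which places the algorithm on the simplex path without any knowledge of its earlier iterations.

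## 3 Summary and Conclusions

Section 2 constructed a matrix on which the least-squares Phase I algorithm is slow, for most of a fixed list of feasible right-hand sides, under every fixed preconditioner. Neither the two-variable denominator nor the crash basis avoids this. For the no-denominator rule, neither does a change to a non-Euclidean norm.

For fixed odd $m\ge7$, the worst-case iteration count under the best preconditioner chosen from $A$ lies between orders $n^{m-6}$ and $n^{m-1}$. The bound obtained by counting bases in the termination argument of [13] is therefore within five of the correct exponent, even after such preconditioning.

**Future Work**

The exact exponent remains open. Our exponential example for general $M$ has order $m^2$ columns, and we do not know whether order $m$ columns suffice, as they do for diagonal $M$. For the unnormalized Lawson–Hanson rule we have allowed every $M$, but not an additional arbitrary column scaling. It would be interesting to know whether one matrix can defeat both at once.

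## References

[1] **N. Amenta & G.M. Ziegler (1999)**, "Deformed Products and Maximal Shadows of Polytopes", *Contemporary Mathematics* 223, pp. 57–90.

[2] **D. Avis & V. Chvátal (1978)**, "Notes on Bland's Pivoting Rule", *Mathematical Programming Study* 8, pp. 24–34.

[3] **U. Betke (2002)**, "Relaxation, New Combinatorial and Polynomial Algorithms for the Linear Feasibility Problem", arXiv:math/0206125.

[4] **A.E. Black (2024)**, "Exponential Lower Bounds for Many Pivot Rules for the Simplex Method", arXiv:2403.04886.

[5] **D. Dadush, L.A. Végh & G. Zambelli (2016)**, "Rescaling Algorithms for Linear Conic Feasibility", arXiv:1611.06427.

[6] **J. De Loera, J. Haddock & L. Rademacher (2017)**, "The Minimum Euclidean-Norm Point on a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential", arXiv:1710.02608.

[7] **Y. Disser & N. Mosis (2026)**, "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method", arXiv:2611.12680.

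[8] **S. Fujishige, T. Kitahara & L.A. Végh (2022)**, "An Update-and-Stabilize Framework for the Minimum-Norm-Point Problem", arXiv:2211.02560.

[9] **V. Guruswami & S. Kopparty (2016)**, "Explicit Subspace Designs", *Combinatorica* 36, pp. 161–185.

[10] **F. John (1948)**, "Extremum Problems with Inequalities as Subsidiary Conditions", in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, pp. 187–204.

[11] **V. Klee & G.J. Minty (1972)**, "How Good is the Simplex Algorithm?", in *Inequalities III*, Academic Press, New York, pp. 159–175.

[12] **C.L. Lawson & R.J. Hanson (1974)**, *Solving Least Squares Problems*, Prentice-Hall, Englewood Cliffs, New Jersey.

[13] **S.A. Leichner, G.B. Dantzig & J.W. Davis (1992)**, "A Strictly Improving Phase I Algorithm Using Least-Squares Subproblems", Technical Report SOL 92-1, Department of Operations Research, Stanford University.

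[14] **J. Peña, V. Roshchina & N. Soheili (2013)**, "Some Preconditioners for Systems of Linear Inequalities", arXiv:1306.5287.
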